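# Identifying Qualia-Space Geometry by Reflections

Claude

*Autonomous unpublished manuscript*

An elementary proof for connected triplet designs under a dimension cap

Research note | January 2027

## Abstract

Two arrangements of $n\ge 3$ stimuli can predict the same triplet choices while disagreeing about every distance. The main theorem of *Qualia-Space Models* excludes this when the softmax choice probabilities are exact, the comparison graph is connected and both arrangements have dimension below $n-1$. The arrangements then agree up to isometry, and up to scale as well if the temperature is unknown. This paper gives an elementary, self-contained proof of the full theorem. The arrangement with the smaller distances is lifted into extra dimensions until the distances match, and the other is reflected onto it one point at a time. This single construction shows both that no lift was needed and that the arrangements are congruent. It uses no eigenvalues, positive semidefiniteness or extension of orthonormal bases.

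**Keywords:** triplet choices; identifiability; distance geometry; additive constant; regular simplex; reflection

## The claim to be checked

**The rank-constrained identification theorem [1, Theorem 1] follows from one logarithm, Pythagoras' theorem, at most $n$ reflections and a dimension count.** No hypothesis is added, and no result of [1] or of the other references is assumed.

## Prologue: A private direction for every stimulus

Place some stimuli in a space, and push each one a distance $s>0$ along a new axis of its own. Every squared distance between two stimuli grows by $2s^2$. Choices that depend only on differences of squared distances do not change. The dimension does respond: $n$ points with private directions always span $n-1$ dimensions.

Now take two maps whose squared distances differ by a positive constant. The larger map is a rigid copy of the smaller one after such a push, so it has dimension $n-1$. A cap below $n-1$ leaves room only for the constant zero, and the rigid copy is then a copy of the other map itself.

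### What is claimed here

**Already established.** The theorem is from [1]. The lift and the reflection procedure are also known, and are credited in the next section.

**Contributed here.** A proof that combines them so that the construction of the isometry also eliminates the offset. The separate matrix argument for the offset is no longer needed.

**Outside the claim.** The spectral feasibility test, finite-sample bounds and empirical program of [1] are separate from its Theorem 1 and are not treated.

## Earlier proofs and the closest ideas

The proof in [1] reduces the probabilities to a common offset in the squared distances. It computes the effect of that offset on the centered Gram matrix and excludes each sign by positive semidefiniteness. A separate proposition then constructs the isometry. The reduction to an offset is the familiar uniqueness of scale in Luce's choice model [2], and Step 1 below repeats it.

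Adding a constant to squared dissimilarities is an old device in multidimensional scaling, associated with Lingoes [3]. Jain, Jamieson and Nowak recover a squared-distance matrix from the differences of its entries when $n$ points lie in $\mathbb R^d$ and $n>d+2$ [4, Theorem 4]. Their proof uses eigenvalue interlacing and gives a recovery formula, and they credit an alternative proof to Tarazaga and Gallardo. Vock, Duchesnay and Dufumier remove the same offset in contrastive learning by a rank inequality, assuming $n>2d+3$ [5, Theorem 3.7]. Neither of these two statements includes the boundary case $n=d+2$, which the present theorem covers.

The closest geometric idea comes from Euclidean Ramsey theory. Karamanlis observes that adding a positive constant to all squared distances amounts to pairing the points with the vertices of a regular simplex, and therefore gives an affinely independent set [6, after Definition 3.7]. He traces the use of such expansions to Frankl and Rödl [7]. Steps 2 and 4 below use this observation. It takes for granted that equal distances preserve affine independence. Step 3 proves that fact by the classical reflection induction behind the Euclidean Cartan–Dieudonné theorem, and in doing so produces the isometry the theorem asks for.

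# Observations and admissible geometries

Fix $n\ge3$ stimuli and a collection $\mathcal T$ of observed triples of stimuli.

| Symbol | Meaning |
|---|---|
| $x=(x_1,\dots,x_n)$ | A configuration of labeled points in $\mathbb R^d$. Points may coincide. |
| $\Delta$ | Its squared-distance matrix, $\Delta_{ij}=\lVert x_i-x_j\rVert^2$. |
| $w_e$ | The entry $\Delta_{ij}$ for the pair $e=\{i,j\}$, $i\ne j$. |
| $\Gamma$ | The comparison graph on all $\binom n2$ pairs. Two pairs are adjacent if some $T\in\mathcal T$ contains both. |

At temperature $\tau>0$, the pair $e$ is chosen from the triple $T$ with probability

$$p(e\mid T)=\frac{\exp(-w_e/\tau)}{Z_T},\qquad Z_T=\sum_{f\subset T,\ |f|=2}\exp(-w_f/\tau).\tag{1}$$

Fix $r$ with $0\le r<n-1$. A matrix $\Delta$ is *admissible* if it is the squared-distance matrix of a configuration whose affine hull has dimension at most $r$.

The source writes this cap as $\operatorname{rank}(-\tfrac12J\Delta J)\le r$, where $J=I-\mathbf 1\mathbf 1^\top/n$. The two conditions agree for every configuration realizing $\Delta$. Indeed, let $X$ have rows $x_i$. Since $J\mathbf 1=0$ and $\Delta_{ij}=\|x_i\|^2+\|x_j\|^2-2\langle x_i,x_j\rangle$, we have $-\tfrac12J\Delta J=(JX)(JX)^\top$. This matrix has the same rank as $JX$, whose rows are the centered points.

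# When a dimension cap forces congruence

**In plain terms**

Equal probabilities leave one unknown constant. The proof absorbs it into a lift, aligns the two configurations, and only then counts dimensions.

For distinct points $a,b$, the *reflection exchanging $a$ and $b$* is the reflection in their perpendicular bisecting hyperplane. It is an affine isometry and its own inverse. It moves points parallel to $a-b$ and fixes every point equidistant from $a$ and $b$.

**Theorem 1** (Rank-constrained identification [1])**.** *Let $n\ge3$ and $0\le r<n-1$, and let $\Gamma$ be connected. Suppose admissible matrices $\Delta,\Delta'$, at temperatures $\tau,\tau'>0$, give the same probabilities (1) on every $T\in\mathcal T$. Let $x,y$ be any configurations realizing them, padded with zero coordinates to lie in a common $\mathbb R^d$. Then some isometry $F$ of $\mathbb R^d$ satisfies*

$$F\big(y_i/\sqrt{\tau'}\,\big)=x_i/\sqrt{\tau}\qquad(1\le i\le n).$$

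*In particular, $\Delta'=(\tau'/\tau)\Delta$. Thus at a known temperature at most one admissible matrix fits the probabilities, and its configuration is determined up to isometry. At an unknown temperature, the configuration is determined up to positive scale and isometry.*

*Proof.* Dividing $x$ by $\sqrt\tau$ and $y$ by $\sqrt{\tau'}$, we may assume $\tau=\tau'=1$. Primes denote quantities belonging to $y$.

*Step 1: Compare.* Taking logarithms in (1) gives $w'_e-w_e=\log(Z_T/Z'_T)$ for all three pairs $e$ in an observed triple $T$. So $w'_e-w_e$ agrees at adjacent vertices of $\Gamma$, and by connectedness it is constant. Interchanging $x$ and $y$ if necessary, write this constant as $2s^2$ with $s\ge0$.

*Step 2: Lift.* Let $b_1,\dots,b_n$ be the standard basis of $\mathbb R^n$. In $\mathbb R^d\times\mathbb R^n$, put

$$u_i=(x_i,\,s\,b_i),\qquad v_i=(y_i,\,0).$$

By Pythagoras, $\|u_i-u_j\|^2=\|x_i-x_j\|^2+2s^2=\|v_i-v_j\|^2$ for $i\ne j$.

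*Step 3: Reflect.* Starting from the identity, we build an affine isometry $F$ with $F(v_i)=u_i$ for all $i$. Suppose this holds for $i<k$ but $F(v_k)\ne u_k$. For each $i<k$,

$$\|u_i-F(v_k)\|=\|v_i-v_k\|=\|u_i-u_k\|,$$

so the reflection exchanging $F(v_k)$ and $u_k$ fixes $u_i$. Following $F$ by this reflection matches the first $k$ points. At most $n$ reflections match them all.

*Step 4: Count.* The $v_i$ lie in an affine subspace of dimension at most $r<n-1$, and hence so do their images $u_i$. If $s>0$, the $n-1$ vectors $u_i-u_n$ with $i<n$ would be linearly independent, because their second components $s(b_i-b_n)$ are. Therefore $s=0$, and $F(y_i,0)=(x_i,0)$ for every $i$.

With $s=0$, each successive reflection exchanges two points of $\mathbb R^d\times\{0\}$ and so preserves that subspace. The restriction of $F$ to it is the required isometry. □

## A worked lift and the strictness of the cap

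The lift also shows why $r=n-1$ cannot be allowed. For any configuration $x$ and any $s>0$, the points $(x_i,sb_i)$ have dimension $n-1$ and larger distances. They give the same probabilities, since the factor $\exp(-2s^2/\tau)$ cancels in (1).

For example, the points $0,1,2$ on a line have squared distances $(1,4,1)$ in the pair order $(12,13,23)$. Lifting with $s=1$ gives

$$(0,1,0,0),\qquad(1,0,1,0),\qquad(2,0,0,1),$$

with squared distances $(3,6,3)$. Up to congruence, this is the right triangle in the counterexample of [1, Proposition 7].

## What the simpler proof removes

A fair comparison includes the earlier propositions on which the proof in [1] depends.

| Task | Proof in [1] | Proof above |
|---|---|---|
| Reduce to one offset | Log odds along paths (Proposition 6) | The same idea |
| Represent the offset | A shift identity for centered Gram matrices, restricted to $\mathbf 1^\perp$ | Pythagoras |
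| Construct the isometry | Define a map on linear combinations, prove it well defined and inner-product preserving, complete orthonormal bases and restore the means (Proposition 2) | At most one reflection per point |
| Eliminate the offset | Positive semidefiniteness (Proposition 1), then a definiteness argument for one sign and a null-vector argument for the other | A dimension count using the isometry already built |
| Allow unknown temperature | Rescale and return to the argument | Normalize at the start |

Merging the two signs and normalizing the temperature are minor economies, available to the matrix proof too. Even with them, that proof needs one argument to equate the distances and another to align the points. Here the points are aligned first, and the equality of distances follows. Matrices appear only in translating the source's wording of the hypothesis.

## References and their scope

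[**1**] Architect X13 (2026). *Qualia-Space Models: Identifiable geometries of reported distinctions.* Frontier Research Collection FR-15, Version 2.0.

Scope: Source of the response model and the theorem.

[**2**] Luce, R. D. (1959). *Individual Choice Behavior: A Theoretical Analysis.* Wiley.

Scope: Historical credit for the probability-ratio argument. Original not consulted.

[**3**] Lingoes, J. C. (1971). Some boundary conditions for a monotone analysis of symmetric matrices. *Psychometrika* 36, 195–203.

Scope: Historical credit for the additive constant on squared dissimilarities. Original not consulted.

[**4**] Jain, L., Jamieson, K., and Nowak, R. (2016). Finite sample prediction and recovery bounds for ordinal embedding. arXiv:1606.07081.

Scope: Earlier spectral recovery of the offset for $n>d+2$. The attribution to Tarazaga and Gallardo is taken from this paper, and their proof was not consulted.

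[**5**] Vock, R., Duchesnay, E., and Dufumier, B. (2026). A unified geometric framework for weighted contrastive learning. arXiv:2605.13943.

Scope: Removal of the offset in a related softmax model for $n>2d+3$.

[**6**] Karamanlis, M. (2021). Simplices and regular polygonal tori in Euclidean Ramsey theory. arXiv:2105.07689.

Scope: Closest prior statement of the lift and its affine independence.

[**7**] Frankl, P., and Rödl, V. (1990). A partition property of simplices in Euclidean space. *Journal of the American Mathematical Society* 3, 1–7.

Scope: Earlier use of constant expansions of squared distances, as reported in [6].
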